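\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{^{\mathsf T}}
\title{Sharp Cost--Accuracy Bounds for Preconditioned HOSVD\\ in a Long-Vector Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
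The higher-order singular value decomposition (HOSVD) needs the singular values and right singular vectors of tall $M\times n$ matrices. The Gram matrix gives them in about $n^2$ flops per row with backward error of order $\sqrt u$, where $u$ is the unit roundoff. QR-based methods reach order $u$ with $2n^2$ flops per row, and the randomized preconditioned method of Chen and Yang does so with $3n^2$. We determine the trade-off for adaptive randomized algorithms that receive a free oblivious sketch with at most $M/2$ rows and otherwise use vectors of length $M$ only in scalings, additions and inner products. These operations follow the standard worst-case rounding model, and computations on small matrices are exact and free.

The trade-off is a staircase with steps at explicit integers $f_L\approx(2-1/L)n^2$. For fixed dimensions with $M/n$ large enough and $1\le L<n$, every budget in $[f_L,f_{L+1})$ has optimal backward error $\Theta(u^{1-2^{-L}})$ as $u\to0$. In this limit, error $O(u)$ costs exactly $2n^2$ flops per row, even for the sum of the singular values. A prescribed target rank is cheaper. Given a subspace embedding, a two-block preconditioner comes within $O(u)$ of the optimal projection error in at most $\frac32n^2+n$ flops per row. Any algorithm of bounded cost in the model that allows fewer scalings, or fewer additions, has worst-case excess $\Omega(\sqrt u)$.
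\end{abstract}

\section{Introduction}\label{sec:intro}

The truncated HOSVD~\cite{DLMV} and its sequential variant STHOSVD~\cite{VVM} compress a tensor by computing a dominant singular subspace in each mode. The transposed unfolding is a matrix $H\in\R^{M\times n}$ with $M\gg n$, and its long singular vectors are never used. There are two classical ways to obtain the short ones. Forming $H\T H$ takes about $Mn^2$ flops and can lose half of the available digits. A QR factorization is backward stable and takes about $2Mn^2$ flops. Li, Fang, and Ballard compare these two choices for Tucker compression~\cite{LFB}, and Mary analyzes the error of the first~\cite{Mary}.

Several methods keep the Gram product and repair its accuracy. Carson, Ma, and Shao form it in higher precision~\cite{CMS}. Randomized Cholesky QR first applies a triangular preconditioner computed from a sketch~\cite{FGL,Bal}, and its Q-less form~\cite{BMM} again takes about $2Mn^2$ flops on a dense matrix. Chen and Yang~\cite{CY} build the preconditioner from a truncated SVD of the sketch. Their procedure, called RP, is backward stable for every condition number and gives large measured speedups for HOSVD. Without truncation it takes $3Mn^2$ flops after sketching. When the large products have a low unit roundoff $u$, they bound the squared Tucker error by $1+O(\sqrt u)$ times the classical tail energy, plus $O(u)$.

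How much of this preconditioning is necessary? The sketch already describes $H\T H$ up to a constant factor, and no orthogonal factor has to be produced. One might therefore hope for a stable method at nearly the price of the Gram product.

We answer this question for \emph{long-vector algorithms}. They receive a sketch for free, compute freely with small matrices, and touch vectors of length $M$ only through rounded scalings, additions and inner products. For fixed dimensions with $M/n$ large enough, the best backward error as $u\to0$ is a step function of the flop count, and we locate every step to a single flop per row. Table~\ref{tab:main} shows the leading terms. In particular, the factor two between the Gram method and QR cannot be reduced in this limit.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Method & Flops per row & Backward error\\
\midrule
Gram matrix (one block) & $n^2$ & $u^{1/2}$\\
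Two blocks & $\frac32n^2$ & $u^{3/4}$\\
Three blocks & $\frac53n^2$ & $u^{7/8}$\\
$L$ blocks, $L<n$ & $(2-\frac1L)n^2$ & $u^{1-2^{-L}}$\\
QR, or $n$ blocks & $2n^2$ & $u$\\
\midrule
RP~\cite{CY} & $3n^2$ & $u$\\
\bottomrule
\end{tabular}
\caption{Leading costs after sketching, and orders of the relative backward error. By Theorem~\ref{thm:stair}, a long-vector algorithm cannot improve the exponent of one step without paying for the next.}
\label{tab:main}
\end{table}

The reason is that stability does not require a well-conditioned matrix. Roughly speaking, an error of $Ku$ requires only a preconditioner that lies between $H\T H$ and $K(H\T H)^{1/2}$, when $\norm H_2=1$. The singular values can then be grouped into a few bands whose limits decrease doubly exponentially, and only different bands have to be separated. Conversely, an accurate algorithm must approximately compute the nested subspaces defined by these bands. Each parameter of these subspaces costs one scaling and one addition.

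Truncated HOSVD needs one rank $r$ per mode, and for this purpose two bands suffice. Splitting the spectrum at $\sqrt{\sigma_1\sigma_r}$ gives a projection error within $O(u)$ of optimal, under the embedding and rounding assumptions of the mixed-precision analysis in~\cite{CY}. To leading order, the cost is at most half that of RP, and a third when $r\ll n$. We also prove that the number of scalings and additions in this procedure is minimal in the model.

Sect.~\ref{sec:prelim} defines the model, and Sect.~\ref{sec:main} states the results. The upper bounds are proved in Sect.~\ref{sec:upper} and the lower bounds in Sect.~\ref{sec:lower}. Sect.~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unfoldings and the Tucker error}

Write $\tau_{r+1}^2(D)=\sum_{i>r}\sigma_i(D)^2$. Let $A_j$ be the mode-$j$ unfolding of $\mathcal A\in\R^{n_1\times\cdots\times n_d}$. Step $j$ computes an orthonormal factor $U_j\in\R^{n_j\times r_j}$ from a matrix $D_j$. For HOSVD, $D_j=A_j$. For STHOSVD, $D_j$ is the unfolding of the tensor already compressed in the earlier modes. For any such factors, the projected tensor $\widehat{\mathcal A}$ satisfies~\cite{DLMV,VVM}
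\begin{equation}\label{eq:tucker}
\norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\sum_{j=1}^d\norm{(I-U_jU_j\T)D_j}_F^2,
\qquad \sigma_i(D_j)\le\sigma_i(A_j).
\end{equation}
We study one step, and write $H=D_j\T\in\R^{M\times n}$ with $H\ne0$ and $M\ge n\ge2$.

\subsection{Sketches and rounding errors}

Each scalar operation on data of length $M$ returns the exact result times $1+\varepsilon$, where $\varepsilon$ is any number with $|\varepsilon|\le u$. This is the standard model~\cite{Higham}, and we put $\gamma_k=ku/(1-ku)$. As in~\cite[Sect.~5]{CY}, operations on small matrices are treated as exact. The upper bounds assume that the computed sketch $Y=SH+E_s$ satisfies
\begin{equation}\label{eq:sketch}
(1-\eta)H\T H\preceq H\T S\T SH\preceq(1+\eta)H\T H,\qquad
\norm{E_s}_2\le c_su\norm H_2
\end{equation}
for some $0<\eta<1$ and $c_s\ge0$. An oblivious subspace embedding gives the first condition with high probability.

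The notation $a\lesssim b$ means $a\le Cb$, where $C$ is bounded by a fixed polynomial in the dimensions, $c_s$ and $1/(1-\eta)$. We use it also for the order $\preceq$. We call $u$ \emph{small} if $Cu\le1$ for a sufficiently large such $C$. These factors never depend on $u$, on the number of blocks, or on the condition number of $H$.

\subsection{Long-vector algorithms}

\begin{definition}\label{def:model}
A \emph{long-vector algorithm} draws random bits and a matrix $S$ with at most $M/2$ rows, independently of $H$, and is given $SH$. It keeps a list of vectors in $\R^M$, initially the columns of $H$. It can access them only through three rounded operations:
a \emph{scaling} appends $\alpha x$ to the list, an \emph{addition} appends $x\pm x'$, and an \emph{inner product} reads $x\T x'$.
Each choice of operation, and the output, may be any measurable function of the random bits, the sketch and the inner products read so far. The \emph{cost} is the maximum, over all branches, of
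\[
\#\text{scalings}+\#\text{additions}+2\,\#\text{inner products}.
\]
\end{definition}

The cost is thus the number of flops per row of $H$. There is no limit on storage or on the number of passes. With conventional matrix multiplication, the class contains the Gram method, repeated and shifted Cholesky QR, Gram--Schmidt, one-sided Jacobi, and the preconditioned Gram computations of~\cite{Bal,CY}. It excludes Strassen-type multiplication, which is asymptotically cheaper and can be stable~\cite{DDH07}. It also excludes methods that inspect entries outside the sketch or exploit the bit patterns of floating-point numbers.

\section{Cost and Accuracy of HOSVD}\label{sec:main}

\subsection{All singular values of an unfolding}

For $1\le L\le n$, let
\[
t_L=\max_{\nu_1+\cdots+\nu_L=n}\ \sum_{a<a'}\nu_a\nu_{a'},\qquad f_L=n(n+1)+2t_L,
\]
where the $\nu_a$ are nonnegative integers. The maximum is attained by sizes that differ by at most one, so $t_L$ is the number of edges of the Tur\'an graph. The sequence $f_L$ increases strictly from $f_1=n^2+n$ to $f_n=2n^2$, and
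\[
(2-1/L)n^2\le f_L\le(2-1/L)n^2+n.
\]

\begin{theorem}[The cost--accuracy staircase]\label{thm:stair}
Let $1\le L<n$.

(a) Suppose that~\eqref{eq:sketch} holds and $u$ is small. Algorithm~\ref{alg:bp} with the $L$-band rule has cost at most $f_L$. It returns the singular values and right singular vectors of a matrix $H+\Delta H$ with
\[
\norm{\Delta H}_2\lesssim u^{1-2^{-L}}\norm H_2.
\]
With the singleton rule, the cost is at most $2n^2$ and $\norm{\Delta H}_2\lesssim u\norm H_2$.

(b) There is an absolute constant $C$ with the following property. Let $M\ge Cn$, $0<u<1$ and $1\le g\le n^2$. There is a random matrix $H$ such that every long-vector algorithm of cost at most $f_{L+1}-g$, under suitable random rounding errors allowed by the model, returns values $\widehat\sigma_i$ with
\begin{equation}\label{eq:lower}
\Bigl|\sum_{i=1}^n\widehat\sigma_i-\sum_{i=1}^n\sigma_i(H)\Bigr|
\ge M^{-2}n^{-Cn^2/g}\,u^{1-2^{-L}}\norm H_2
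\end{equation}
with probability at least $3/4$.
\end{theorem}

The left side of~\eqref{eq:lower} is at most $n\norm{\Delta H}_2$ for any backward error $\Delta H$. Take $g=1$, fix the dimensions, and let $u\to0$. Every budget in $[f_L,f_{L+1})$ then has optimal error $\Theta(u^{1-2^{-L}})$. The case $L=n-1$ shows that error $O(u)$ needs cost $2n^2$. This is the cost of modified Gram--Schmidt without normalization of the long vectors, a method whose triangular factor is backward stable~\cite{BP}.

The lower bound does not rely on an exponentially small constant. With $g=n^2/L^2$, its prefactor is $M^{-2}n^{-CL^2}$, an inverse polynomial in the dimensions for each $L$. On the other hand, only a few steps are visible at a given precision. We have $u^{1-2^{-L}}\le2u$ once $L\ge\log_2\log_2(1/u)$, which means $L=5$ in single precision and $L=6$ in double precision.

\subsection{A prescribed target rank}

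For $1\le r<n$, let $p_r=\max_{0\le k\le r-1}k(n-k)$. We write $\widehat P_r$ for the rank-$r$ orthogonal projector returned by an algorithm.

\begin{theorem}[Projection error]\label{thm:rank}
(a) Suppose that~\eqref{eq:sketch} holds and $u$ is small. Algorithm~\ref{alg:bp} with the rank rule uses at most $p_r$ scalings, $p_r$ additions and $n(n+1)/2$ inner products, and
\[
\norm{H-H\widehat P_r}_F-\tau_{r+1}(H)\lesssim u\norm H_2.
\]

(b) Let $2\le r<n$, $M\ge Cn$, and fix a bound on the cost. There is a $c>0$, depending only on this bound and the dimensions, such that the following holds for $0<u\le c$. There is a random matrix $H$ on which every long-vector algorithm within the cost bound that uses fewer than $p_r$ scalings, or fewer than $p_r$ additions, satisfies
\[
\norm{H-H\widehat P_r}_F-\tau_{r+1}(H)\ge c\sqrt u\,\norm H_2
\]
with probability at least $c$, under suitable random rounding errors allowed by the model.
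\end{theorem}

There are no intermediate steps here: one operation separates the exponents $1/2$ and $1$. The probability in (b) may be small. It still separates the two cases, because a suitably scaled Gaussian sketch satisfies~\eqref{eq:sketch}, for some $\eta<1$, with probability as close to one as we wish.

\begin{corollary}[HOSVD and STHOSVD]\label{cor:tensor}
Compute each $U_j$ by the rank rule, under the assumptions of Theorem~\ref{thm:rank}(a), and treat the tensor contractions as exact. After sketching, $U_j$ costs at most $\min\{\frac32n_j^2+n_j,\ n_j^2+2r_jn_j\}$ flops per column of $D_j$, and
\[
\norm{\mathcal A-\widehat{\mathcal A}}_F-\Bigl(\sum_{j=1}^d\tau_{r_j+1}^2(A_j)\Bigr)^{1/2}\lesssim u\sqrt d\,\norm{\mathcal A}_F.
\]
\end{corollary}
\begin{proof}
The cost follows from $p_r\le\min\{n^2/4,(r-1)n\}$. For the error, insert Theorem~\ref{thm:rank}(a) into~\eqref{eq:tucker} and use the triangle inequality in $\R^d$.
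\end{proof}

For a unit tensor with tail energy $\tau^2$, the squared error is at most $\tau^2+O(u\tau+u^2)$. The mixed-precision bound of~\cite[Theorem~3.2]{CY} is $(1+O(\sqrt u))\tau^2+O(u)$. Their appendix obtains backward error $O(u)$ for RP, at cost $3n^2$. For $n=200$ and $r=20$, as in their first experiment, that cost is $120000$, while the rank rule needs at most $47078$.

\section{Upper Bounds via Block Preconditioning}\label{sec:upper}

We normalize $\norm Y_2=1$. In practice this only rescales the thresholds below. For small $u$, condition~\eqref{eq:sketch} gives $1\lesssim\norm H_2\lesssim1$.

\subsection{Constructing the preconditioner}

Consider a group of columns whose singular values lie in $[\theta',\theta]$. Their Gram matrix has errors of size $u\theta^2$, which move a singular value by about $u\theta^2/\theta'$. For an error of $Ku$, the group may therefore reach down to $\theta'=\theta^2/K$. Given $0<\bar u<1$, we accordingly put $K=\bar u^{-2^{-L}}$ and $\theta_a=K^{1-2^a}$. Then
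\begin{equation}\label{eq:theta}
\theta_0=1,\qquad\theta_{a-1}^2=K\theta_a,\qquad\theta_L=K\bar u=\bar u^{1-2^{-L}}.
\end{equation}
We take $\bar u=u$ everywhere except in Sect.~\ref{sec:rank-lower}. The groups are found by strong rank-revealing QR.

\begin{lemma}[Gu and Eisenstat~\cite{GE}]\label{lem:rrqr}
Let $F$ have $m$ columns and $1\le k\le\operatorname{rank}F$. After a column permutation, $F$ has a QR factorization with triangular factor $\left[\begin{smallmatrix}R_{11}&R_{12}\\0&R_{22}\end{smallmatrix}\right]$, where $R_{11}$ is $k\times k$ and
\[
\sigma_{\min}(R_{11})\ge\frac{\sigma_k(F)}{2m},\qquad
\norm{R_{22}}_2\le2m\,\sigma_{k+1}(F),\qquad
|(R_{11}^{-1}R_{12})_{ij}|\le2.
\]
\end{lemma}

This is their bound with parameter $2$, simplified by $\sqrt{1+4k(m-k)}\le2m$. Apply it to $\bar Y=\left[\begin{smallmatrix}Y\\\mu I\end{smallmatrix}\right]$, then to the trailing matrix $R_{22}$, and so on. The result is
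\begin{equation}\label{eq:block}
\bar Y\Pi=Q\diag(R_1,R_2,\ldots)B.
\end{equation}
Here $\Pi$ is a permutation and $Q$ has orthonormal columns. The matrix $B$ is block upper triangular, its diagonal blocks are identities, and its entries have modulus at most $2$. We denote its block rows by $B_a$. The block sizes follow one of three rules, and empty blocks are skipped.
\begin{enumerate}
\item \emph{$L$-band rule.} For $a<L$, the size of block $a$ is the number of singular values of the current trailing matrix that exceed $\theta_a$. Block $L$ takes the remaining columns. Set $\mu=c_\mu\theta_L$.
\item \emph{Singleton rule.} All blocks have size one. Set $\mu=c_\mu u$.
\item \emph{Rank rule.} The size of the first block is the number of singular values of $\bar Y$ that exceed $\sqrt{\sigma_1(\bar Y)\sigma_r(\bar Y)}$. A second block takes the remaining columns. Set $\mu=c_\mu u$.
\end{enumerate}
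The factor $1\le c_\mu\lesssim1$ is fixed in Lemma~\ref{lem:round}. For small $u$ we have $\mu\le1$. Each $R_a$ is a diagonal block of a triangular factor of $\bar Y\Pi$, so its singular values lie in $[\mu,2]$.

\begin{algorithm}[htbp]
\caption{Block preconditioned SVD}\label{alg:bp}
\begin{algorithmic}[1]
\Require $H\in\R^{M\times n}$, a sketch $Y$, and one of the three rules.
\Ensure Singular values $\widehat\Sigma$ and right singular vectors $\widehat V$.
\State Compute the factorization~\eqref{eq:block}.
\State Solve $XB=H\Pi$ by substitution.\Comment{precision $u$}
\State Compute one triangle of $\widetilde G=X\T X$ and symmetrize.\Comment{precision $u$}
\State Form $\widehat G=\Pi B\T\bigl(\widetilde G+2n\gamma_M\diag(\widetilde G_{11},\ldots,\widetilde G_{nn})\bigr)B\Pi\T$.
\State Compute $\widehat G=\widehat V\widehat\Sigma^2\widehat V\T$. The leading $r$ eigenvectors define $\widehat P_r$.
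\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost.}
For block sizes $\nu_a$, Step 2 takes $\sum_{a<a'}\nu_a\nu_{a'}$ scalings and as many additions. Step 3 takes $n(n+1)/2$ inner products. The threshold of the rank rule is at least $\sigma_r(\bar Y)$, so its first block has at most $r-1$ columns. This proves the operation counts in Theorems~\ref{thm:stair}(a) and~\ref{thm:rank}(a). Since $B$ has identity diagonal blocks, Step 2 consists of matrix products, and the rank rule needs only one.

\paragraph{Relation to preconditioned Cholesky QR.}
Preconditioning by a sketch goes back to Rokhlin and Tygert~\cite{RT}. Balabanov~\cite{Bal} applies strong rank-revealing QR to the sketch, and notes that a triangular preconditioner takes half the flops of one based on the SVD. Shifting the Gram matrix is an idea from shifted Cholesky QR~\cite{FKNYY}, and the division of work between two precisions follows~\cite{CY}. These methods aim at a well-conditioned $X$. In Algorithm~\ref{alg:bp}, the blocks of $X$ may remain very ill conditioned.

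\subsection{Backward error}

We take $\Pi=I$ to simplify the notation. One lemma collects all rounding errors.

\begin{lemma}\label{lem:round}
Let $X$ be the computed matrix, $H'=XB$, $G'=(H')\T H'$ and $E=\widehat G-G'$. For a suitable $c_\mu\lesssim1$, we have $\norm{H'-H}_2\lesssim u$ and
\begin{equation}\label{eq:round}
\bar Y\T\bar Y\lesssim G'+\mu^2I\lesssim\bar Y\T\bar Y,\qquad
0\preceq E\lesssim u\sum_a\norm{R_a}_2^2B_a\T B_a.
\end{equation}
\end{lemma}

\begin{proof}
The backward error bound for substitution~\cite[Theorem~8.5]{Higham} gives $|H'-H|\le\gamma_{n+2}|X||B|$ entrywise. This allows for rounding $H$ and $B$ on input. Hence $\norm{H'-H}_2\le c_1u\norm X_2$ with $c_1\lesssim1$. Choose $c_\mu$ so that $\mu\ge4c_1u$ and $\mu\ge\norm{E_s}_2$.

By~\eqref{eq:sketch}, $\norm{Hz}_2\le c_2\norm{\bar Yz}_2$ for all $z$, where $c_2=\sqrt{2/(1-\eta)}$. Also $\mu\norm z_2\le\norm{\bar Yz}_2$. Apply both inequalities to $B^{-1}z$ and use~\eqref{eq:block}:
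\[
\norm{Xz}_2=\norm{H'B^{-1}z}_2\le\bigl(c_2+\tfrac14\norm X_2\bigr)\norm{\diag(R_1,R_2,\ldots)z}_2.
\]
Since $\norm{R_a}_2\le2$, this implies $\norm X_2\le4c_2$. Consequently $\norm{H'-H}_2\lesssim u$, and each column of $X$ in block $a$ has norm at most $2c_2\norm{R_a}_2$. The first part of~\eqref{eq:round} follows from~\eqref{eq:sketch}, because $\norm{E_s}_2\le\mu$ and $\norm{H'-H}_2\le c_2\mu$.

Let $D$ be the diagonal matrix of the column norms of $X$. Then $|(\widetilde G-X\T X)_{ij}|\le\gamma_MD_{ii}D_{jj}$, so
\[
-n\gamma_MD^2\preceq\widetilde G-X\T X\preceq n\gamma_MD^2.
\]
For $\gamma_M\le1/2$, the shift in Step 4 lies between $n\gamma_MD^2$ and $3n\gamma_MD^2$. Therefore $0\preceq E\preceq4n\gamma_MB\T D^2B$, and the bound on the column norms completes the proof.
\end{proof}

The identity $\bar Y\T\bar Y=\sum_aB_a\T R_a\T R_aB_a$ and~\eqref{eq:round} give
\begin{equation}\label{eq:Ba}
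\sigma_{\min}(R_a)^2B_a\T B_a\lesssim G'+\mu^2I.
\end{equation}
We will use repeatedly that the square root preserves the order $\preceq$ on positive semidefinite matrices~\cite[Chapter~V]{Bhatia}.

\begin{proof}[Proof of Theorem~\ref{thm:stair}(a)]
Put $J=(G')^{1/2}$. Taking square roots in~\eqref{eq:Ba} gives $\sigma_{\min}(R_a)(B_a\T B_a)^{1/2}\lesssim J+\mu I$. As $\norm{B_a}_2\le2n$, we also have $B_a\T B_a\preceq2n(B_a\T B_a)^{1/2}$. Thus~\eqref{eq:round} yields
\[
E\lesssim u\varrho\,(J+\mu I),\qquad\varrho=\max_a\frac{\norm{R_a}_2^2}{\sigma_{\min}(R_a)}.
\]
For the singleton rule, $\varrho\le2$. For the $L$-band rule, Lemma~\ref{lem:rrqr} gives $\norm{R_a}_2\le2n\theta_{a-1}$ for all $a$, and $\sigma_{\min}(R_a)\ge\theta_a/(2n)$ for $a<L$. The last block has $\sigma_{\min}(R_L)\ge\mu\ge\theta_L$. Hence $\varrho\lesssim K$ by~\eqref{eq:theta}.

In both cases $u\varrho\lesssim\mu$. For some $\epsilon\lesssim\mu$, we therefore have $0\preceq E\preceq2\epsilon J+\epsilon^2I$, that is, $J^2\preceq\widehat G\preceq(J+\epsilon I)^2$. Taking square roots again,
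\[
J\preceq\widehat G^{1/2}\preceq J+\epsilon I.
\]
Write $H'=Q'J$, where $Q'$ has orthonormal columns. The matrix $Q'\widehat G^{1/2}$ has the returned singular values and right singular vectors. Its distance from $H$ is at most $\epsilon+\norm{H'-H}_2\lesssim\mu$.
\end{proof}

\subsection{Projection error}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(a)]
Let $\sigma_i$ and $v_i$ be the singular values and right singular vectors of $H'$. Put $\tau=\tau_{r+1}(H')$ and $\sigma=\sigma_r+\mu$. By~\eqref{eq:round}, $\sigma\lesssim\sigma_r(\bar Y)\lesssim\sigma$. The rank rule and Lemma~\ref{lem:rrqr} then give $\sigma\lesssim\sigma_{\min}(R_1)^2$ and $\norm{R_2}_2^2\lesssim\sigma$. We use~\eqref{eq:Ba} for the first block, $B_2\T B_2\preceq I$ for the second, and $\mu\le\sigma$. This gives
\begin{equation}\label{eq:Erank}
0\preceq E\preceq\epsilon\,(G'/\sigma+\sigma I)\qquad\text{for some }\mu\le\epsilon\lesssim u.
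\end{equation}
We claim that $\norm{H'(I-\widehat P_r)}_F\le\tau+5n\epsilon$.

Suppose first that $\sigma_r\le8(\tau+\epsilon)$. Then $\sigma\le9(\tau+\epsilon)$, and also $\tau\le\sqrt n\,\sigma$. Let $P_*$ project onto $v_1,\ldots,v_r$. Since $G'\preceq\widehat G$ and $\widehat P_r$ is optimal for $\widehat G$,
\[
\norm{H'(I-\widehat P_r)}_F^2\le\tr\bigl(\widehat G(I-P_*)\bigr)
\le\tau^2+\epsilon(\tau^2/\sigma+n\sigma)\le(\tau+5n\epsilon)^2.
\]

Now suppose that $\sigma_r>8(\tau+\epsilon)$, so that $\sigma_r\le\sigma\le2\sigma_r$. Let $(\lambda_j,w_j)$ be the eigenpairs of $\widehat G$ in decreasing order, and take $i\le r<j$. By~\eqref{eq:Erank},
\[
w_j\T G'w_j\le\lambda_j\le(1+\epsilon/\sigma)\sigma_{r+1}^2+\epsilon\sigma\le\sigma_r^2/2.
\]
Using~\eqref{eq:Erank} again, $w_j\T Ew_j\le3\epsilon\sigma_r$ and $v_i\T Ev_i\le3\epsilon\sigma_i^2/\sigma_r$. As $E\succeq0$, it follows that $|v_i\T Ew_j|\le3\epsilon\sigma_i$. The identity $(\lambda_j-\sigma_i^2)v_i\T w_j=v_i\T Ew_j$ now gives $\sigma_i|v_i\T w_j|\le6\epsilon$. Hence
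\[
\norm{H'(I-\widehat P_r)}_F^2=\sum_{i=1}^n\sum_{j>r}\sigma_i^2(v_i\T w_j)^2\le\tau^2+36r(n-r)\epsilon^2\le\tau^2+9n^2\epsilon^2.
\]
This proves the claim. Passing from $H'$ to $H$ adds at most $2\norm{H'-H}_F\lesssim u$.
\end{proof}

\section{Lower Bounds via Parameter Counting}\label{sec:lower}

We place singular values of sizes $\theta_0,\ldots,\theta_L$ on random nested subspaces. An algorithm with too few scalings or additions misses one of these subspaces. There is then a change of $H\T H$ that moves the singular values by about $\theta_L$, yet changes every available inner product by less than its rounding error.

\paragraph{Relation to existing lower bounds.}
Demmel, Grigori, Hoemmen, and Langou~\cite{DGHL} prove that a class of QR algorithms needs about $Mn^2/2$ multiplications. Their argument concerns exact arithmetic, and the Gram method meets that count. Miller~\cite{Miller} showed that stability requirements can raise the complexity of bilinear problems. Impossibility results in the standard rounding model appear in~\cite{DDH06}. Bounding multiplications and additions by counting parameters is the method of Motzkin and Belaga~\cite[Chapter~5]{BCS}; we use an approximate version based on Warren's theorem. Wishart inputs were used for query lower bounds in~\cite{BHSW}.

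\subsection{Random nested subspaces}\label{sec:flags}

Fix positive block sizes $\nu_0+\cdots+\nu_L=n$, and put $t=\sum_{a<a'}\nu_a\nu_{a'}$. Let $T$ be block upper triangular with identity diagonal blocks. Its $t$ free entries are independent and uniform on $[0,1/(2n)]$, so $\norm{T-I}_2\le1/2$. Let $\mathscr N_a$ be the span of block columns $a,\ldots,L$ of $T$, and let $k_a$ be its dimension. Set $\mathscr N_{L+1}=\{0\}$. With $P_a$ the orthogonal projector onto $\mathscr N_a\cap\mathscr N_{a+1}^\perp$, define
\[
\Gamma=\sum_{a=0}^L\theta_aP_a.
\]

Fix $m\ge n^2$. Consider lists of at most $m$ vectors in $\R^n$ that start with $e_1,\ldots,e_n$ and grow by scalings and additions. Such a list is \emph{$p$-cheap} if it uses at most $p$ scalings or at most $p$ additions. It \emph{$\delta$-captures} $T$ if, for every $a=1,\ldots,L$, it contains $k_a$ linearly independent vectors whose span $\widehat{\mathscr N}_a$ satisfies
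\[
\dist(w,\mathscr N_a)\le\delta\norm w_2\qquad\text{for all }w\in\widehat{\mathscr N}_a.
\]

\begin{lemma}\label{lem:count}
Let $0\le p<t$ and $0<\delta\le1/4$. The probability that some $p$-cheap list $\delta$-captures $T$ is at most $m^{C_1m}\delta^{t-p}$, where $C_1$ is an absolute constant.
\end{lemma}

The list may depend on $T$ in any way. We use the following form of Warren's theorem~\cite{Warren,Alon}: if $q\ge p\ge1$, then $q$ real polynomials of degree at most $k$ in $p$ variables have at most $(8ekq/p)^p$ sign vectors in $\{-1,0,1\}^q$.

\begin{proof}
We first describe each cheap list by $p$ real parameters. If there are at most $p$ scalings, their scalars are the parameters. If there are at most $p$ additions, we record vectors only up to scalar multiples, which does not affect their spans. Scalings then disappear. An addition $\alpha w\pm\alpha'w'$ gives a multiple of $w'$, or of a new vector $w+\alpha''w'$ with one parameter. In both cases, all entries are polynomials of degree at most $p$ in the parameters. There are at most $m(4m^2)^m$ choices for the types and operands of the steps, and at most $m^{n^2}$ choices of the capturing subsets. Fix these choices.

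Next we recover $T$ approximately from the parameters. For a given $a$, split $w=(w',w'')$ with $w''\in\R^{k_a}$. Then $\mathscr N_a$ is a graph $w'=\Lambda_aw''$, and $\norm{T-I}_2\le1/2$ implies $\norm{\Lambda_a}_2\le1$. Block column $a$ of $T$ lies in $\mathscr N_a$, so its free entries form the first $\nu_a$ columns of $\Lambda_a$. For $w\in\widehat{\mathscr N}_a$,
\[
\norm{w'-\Lambda_aw''}_2\le\sqrt2\,\delta\norm w_2\le\sqrt2\,\delta\bigl(\norm{w'-\Lambda_aw''}_2+2\norm{w''}_2\bigr).
\]
Thus $\norm{w'-\Lambda_aw''}_2\le5\delta\norm{w''}_2$. It follows that $\widehat{\mathscr N}_a$ is the graph of a matrix within $5\delta$ of $\Lambda_a$. By Cramer's rule, the $i$-th free entry of $T$ is within $5\delta$ of a quotient $\pi_i/\pi_i'$ with nonzero denominator. Here $\pi_i$ and $\pi_i'$ are fixed polynomials of degree at most $np$ in the parameters.

Consider the polynomials $\pi_i'(\pi_i-j\delta\pi_i')$ for $i\le t$ and integers $|j|\le2/\delta$. There are at most $5t/\delta$ of them, of degree at most $2np$. They have at most $(80ent/\delta)^p$ sign vectors, which is also true for $p=0$. For a capturing list the quotients lie in $[-5/4,3/2]$, so a sign vector confines each of them to an interval of length $\delta$. It therefore confines the free entries of $T$ to a cube of side $11\delta$. Such a cube has probability at most $(22n\delta)^t$. Multiplying the counts and using $p<t\le n^2\le m$ proves the lemma.
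\end{proof}

\subsection{A perturbation hidden by rounding}

\begin{lemma}\label{lem:hidden}
Suppose that a list of at most $m$ vectors does not $\delta$-capture $T$. For its nonzero members $\ell_i$, put $x_i=\Gamma\ell_i/\norm{\Gamma\ell_i}_2$. Let $\chi=4m^2n/\delta^2$. Then there is a rank-one matrix $\Delta\succeq0$ with
\begin{equation}\label{eq:hidden}
\norm\Delta_2\le1,\qquad\tr(\Gamma\Delta)=\theta_L,\qquad|x_i\T\Delta x_j|\le\chi\bar u\quad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ have columns $\Gamma^{-1}x_i$, which are multiples of the $\ell_i$. Suppose that
\begin{equation}\label{eq:sqrtprec}
FF\T\succeq(\chi/K)\,\Gamma^{-1}.
\end{equation}
Fix $a\ge1$. By~\eqref{eq:theta}, $\sigma_{k_a}(F)^2\ge\chi/(K\theta_a)=\chi/\theta_{a-1}^2$. Lemma~\ref{lem:rrqr} selects a submatrix $F_a$ with $k_a$ columns and $\sigma_{\min}(F_a)\ge\sqrt\chi/(2m\theta_{a-1})$. The eigenvalues of $\Gamma$ on $\mathscr N_a^\perp$ are at least $\theta_{a-1}$, so each column of $F$ is within $1/\theta_{a-1}$ of $\mathscr N_a$. Hence
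\[
\dist(F_az,\mathscr N_a)\le\frac{\sqrt n\,\norm z_2}{\theta_{a-1}}\le2m\sqrt{n/\chi}\,\norm{F_az}_2=\delta\norm{F_az}_2.
\]
The list would then capture $T$, so~\eqref{eq:sqrtprec} is false.

Write a vector that violates~\eqref{eq:sqrtprec} as $\Gamma w$ with $\norm w_2=1$. Then $\sum_i(w\T x_i)^2<\chi\lambda/K$, where $\lambda=w\T\Gamma w\ge\theta_L$. Since $\theta_L/K=\bar u$, the matrix $\Delta=(\theta_L/\lambda)ww\T$ satisfies~\eqref{eq:hidden}.
\end{proof}

\subsection{The input and the rounding errors}\label{sec:ideal}

The hard input is $H=Z\Gamma$, where $Z\in\R^{M\times n}$ is standard Gaussian and independent of $T$. With $z_i\T$ the rows of $Z$, put
\[
\omega(Z)=\min_{\norm x_2=\norm{x'}_2=1}\ \sum_{i=1}^M|z_i\T x|\,|z_i\T x'|.
\]
The following standard facts are proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $M\ge Cn$, with $C$ a sufficiently large absolute constant.

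(i) Each of the events $\frac M2I\preceq Z\T Z\preceq2MI$ and $\omega(Z)\ge1$ has probability at least $0.99$. Almost surely $\omega(Z)>0$.

(ii) Let $S'$ be a fixed matrix with $M-n-3$ orthonormal rows. Then $Z\T Z-(S'Z)\T S'Z$ is independent of $S'Z$. Its density $\varphi$ does not depend on $S'$, and is continuous and positive on the positive definite cone. Translation by a symmetric $W$ changes its law by at most $n\norm W_2/2$ in total variation.
\end{lemma}

We now specify the rounding errors. Let $0<\omega_0\le1$ and $\rho=\omega_0u$, and let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[-1,1]$. The sketch, the scalings and the additions are exact. Each stored vector is therefore $H\ell$, where $\ell$ belongs to a list as in Sect.~\ref{sec:flags}. If the $j$-th inner product involves $H\ell$ and $H\ell'$, it returns
\begin{equation}\label{eq:answer}
(\Gamma\ell)\T Z\T Z(\Gamma\ell')+\rho\,\xi_j\norm{\Gamma\ell}_2\norm{\Gamma\ell'}_2.
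\end{equation}
When $\omega(Z)\ge\omega_0$, the moduli of its $M$ scalar products sum to at least $\omega_0\norm{\Gamma\ell}_2\norm{\Gamma\ell'}_2$. So~\eqref{eq:answer} is produced by relative errors of at most $u$ in those products, followed by exact summation. We analyze the \emph{ideal run}, which uses~\eqref{eq:answer} for every $Z$, and discard the event $\omega(Z)<\omega_0$ at the end.

Choose $S'$ as in Lemma~\ref{lem:gauss}(ii), with row space containing that of $S$. The ideal run and $H\T H$ depend on $Z$ only through $S'Z$ and $Z\T Z$. Condition on the random bits, $S$, $T$ and $S'Z$. Both proofs below compare the law of $Z\T Z$ with that of $\Omega+W$, where $\Omega$ is fixed and $W$ is uniform on the cube
\[
\mathscr C=\{W=W\T:|W_{ij}|\le b\}.
\]

Suppose that $Z\T Z$ is replaced by $\Omega+W$. Pad every run with dummy inner products of zero vectors, so that it has exactly $q$ inner products. The $j$-th answer is determined by
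\[
y_j=x_j\T Wx_j'+\rho\xi_j,
\]
where $x_j,x_j'$ now denote the normalized vectors $\Gamma\ell,\Gamma\ell'$ of that inner product, or zero. They depend only on $y_1,\ldots,y_{j-1}$. Given $W$ and these earlier values, $y_j$ is uniform on an interval of length $2\rho$. Hence $(W,y)$ is uniformly distributed on
\begin{equation}\label{eq:K}
\mathscr K=\{(W,y):W\in\mathscr C,\ |y_j-x_j\T Wx_j'|\le\rho\text{ for }j\le q\}.
\end{equation}
For fixed $y$, the section $\mathscr K_y$ is convex. The list and the output of the algorithm are the same at all its points.

\subsection{Error in the singular values}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(b)]
Take $L+1$ balanced blocks, so that $t=t_{L+1}$. Set $m=3n^2$, $q=n^2$, $\omega_0=1$ and $N=n(n+1)/2$. A run with at least $N$ genuine inner products has at most $2t-g$ other operations. Its list is then $p$-cheap for $p=\lfloor t-g/2\rfloor$; if $p<0$, there is no such run. Choose $\delta=n^{-C_2n^2/g}$ with a large absolute constant $C_2$. By Lemma~\ref{lem:count}, with probability at least $0.99$ no $p$-cheap list $\delta$-captures $T$. Put
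\[
b=\frac1{50n^2},\qquad\beta=\frac1{200n^2},\qquad\kappa=\frac\beta\chi,\qquad
\epsilon=10^{-6}\kappa^2\theta_LM^{-3/2}.
\]
Note that $\kappa\le\beta b$. Call a run \emph{successful} if $\sum_i\widehat\sigma_i$ is within $\epsilon$ of the true sum.

By Lemma~\ref{lem:gauss}(ii), adding an independent uniform $W\in\mathscr C$ to $Z\T Z$ changes all probabilities in the ideal run by at most $0.01$. We make this change and condition also on $\Omega=Z\T Z$. Assume that $\frac M2I\preceq\Omega\preceq2MI$ and that no $p$-cheap list captures $T$. The true sum is now
\[
h(W)=\tr G^{1/2},\qquad G=\Gamma(\Omega+W)\Gamma,\qquad\tfrac M4I\preceq\Omega+W\preceq4MI.
\]
Fix $y$. We choose a symmetric $\Delta$ with $\norm\Delta_2\le1$ and $|x_j\T\Delta x_j'|\le\chi u$ for all $j$. We then show that, on any line $W+\zeta\kappa\Delta$, the successful points of $\mathscr K_y$ have measure at most $1/10$ in $\zeta$.

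\emph{At least $N$ genuine inner products.} Take $\Delta$ from Lemma~\ref{lem:hidden}. From $G\preceq4M\Gamma^2$ we get $G^{-1/2}\succeq\Gamma^{-1}/(2\sqrt M)$. Since $\Delta\succeq0$,
\[
\frac{dh}{d\zeta}=\frac\kappa2\tr\bigl(G^{-1/2}\Gamma\Delta\Gamma\bigr)\ge\frac{\kappa\tr(\Gamma\Delta)}{4\sqrt M}=\frac{\kappa\theta_L}{4\sqrt M}.
\]
The output is fixed, so the successful set has measure at most $8\epsilon\sqrt M/(\kappa\theta_L)\le1/10$.

\emph{Fewer than $N$ genuine inner products.} The symmetric matrices form a space of dimension $N$. We can therefore choose $\norm\Delta_F=1$ with $x_j\T\Delta x_j'=0$ for all $j$. Let $s_i^2$ be the eigenvalues of $G$, so that $s_i\ge\sqrt M\theta_L/2$. Write $\Psi=G^{-1/2}\Gamma\Delta\Gamma G^{-1/2}$ in an eigenbasis of $G$. We have
\[
\norm\Psi_F^2=\tr\bigl(((\Omega+W)^{-1}\Delta)^2\bigr)\ge\frac1{16M^2}.
\]
The divided-difference formula for the derivative of a matrix function~\cite[Chapter~V]{Bhatia} gives
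\[
\frac{d^2h}{d\zeta^2}=-\kappa^2\sum_{i,j}\frac{s_is_j}{2(s_i+s_j)}\Psi_{ij}^2\le-\alpha,\qquad\alpha=\frac{\kappa^2\theta_L}{128M^{3/2}}.
\]
The line has at most two pieces on which $h$ is monotone. On a subinterval of length $l$ in either piece, $h$ varies by at least $\alpha l^2/2$. The successful set thus has measure at most $4\sqrt{\epsilon/\alpha}\le1/10$.

Call $(W,y)$ \emph{interior} if all $|W_{ij}|\le(1-\beta)b$ and all $|\xi_j|\le1-\beta$. This has probability at least $1-(N+q)\beta\ge0.99$. Since $\kappa\le\beta b$ and $\kappa\chi u=\beta\rho$, the line through an interior point stays in $\mathscr K_y$ for $|\zeta|\le1$. By Fubini's theorem, the successful interior points occupy at most $1/20$ of the volume of $\mathscr K_y$. Integrating over $y$ bounds the conditional probability of success by $0.06$.

We add $0.01$ for each of five items: the condition on $T$, the condition on $\Omega$, the change of law, the event $\omega(Z)<1$, and the event $\norm H_2^2>2M$. With probability at least $0.89$, the actual run has error greater than $\epsilon$, and $\epsilon\ge\epsilon\norm H_2/\sqrt{2M}$. Since $\kappa\ge n^{-O(n^2/g)}$ and $\theta_L=u^{1-2^{-L}}$, this proves~\eqref{eq:lower}.
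\end{proof}

\subsection{Error at a prescribed rank}\label{sec:rank-lower}

Here the smaller singular values nearly coincide, and the hidden perturbation decides which directions should be kept.

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
Choose $1\le k\le r-1$ with $k(n-k)=p_r$. Take $L=1$ and block sizes $k,n-k$, so that $t=p_r$. Let $m=q\ge n^2$ bound both the length of the list and the number of inner products. Every list is $(t-1)$-cheap. By Lemma~\ref{lem:count}, we can fix $\delta$ so that, with probability at least $1/2$, no such list $\delta$-captures $T$. Set
\[
\Omega=10MI,\qquad b=\frac{5M}n,\qquad\kappa=\frac{2M}n,\qquad\bar u=\frac\rho{2\kappa\chi}.
\]
Then $\Gamma=P_0+\theta P_1$ with $\theta=\sqrt{\bar u}$. We choose $\omega_0$ at the end. The constants $c_1,c_2,c_3>0$ below depend only on $M,n,m$.

Assume that $T$ is not captured and that $\norm{S'Z}_2^2\le2M$. This has probability at least $0.49$. For $W\in\mathscr C$, the eigenvalues of $\Omega+W-(S'Z)\T S'Z$ lie in $[3M,15M]$, where $\varphi$ is bounded below. So the conditional law of $Z\T Z$ is at least $c_1$ times the law of $\Omega+W$. It suffices to bound the probability of failure under the uniform law on~\eqref{eq:K}.

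Fix $y$ and take $\Delta$ from Lemma~\ref{lem:hidden}. The list contains $e_1,\ldots,e_n$, so~\eqref{eq:hidden} gives
\[
\tr(P_0\Delta)\le\sum_{i=1}^n(\Gamma e_i)\T\Delta(\Gamma e_i)\le n\chi\theta^2.
\]
Also $\tr(P_0\Delta)+\theta\tr(P_1\Delta)=\theta$. Hence $\tr(P_1\Delta)\ge1-n\chi\theta\ge1/2$ for $u\le c$.

Put $\beta=\kappa/(16n)$. Let $\mathscr E$ be the event that $\norm W_2\le\beta$ and all $|\xi_j|\le1/2$. Its probability is positive and depends only on $n$ and $q$. If $(W,y)\in\mathscr E$, then both matrices $W\pm\kappa\Delta$ lie in $\mathscr K_y$, because $\beta+\kappa\le b$ and $\kappa\chi\bar u=\rho/2$. The algorithm returns the same $\widehat P_r$ for the two Gram matrices $G_\pm=\Gamma(\Omega+W\pm\kappa\Delta)\Gamma$. Since $\Gamma\succeq\theta I$,
\[
\tr\bigl(G_+(I-\widehat P_r)\bigr)+\tr\bigl(G_-(I-\widehat P_r)\bigr)\ge2(n-r)\theta^2(10M-\beta).
\]
Let $\tau_\pm^2$ be the sum of the $n-r$ smallest eigenvalues of $G_\pm$. It is at most the trace of $G_\pm$ on any $(n-r)$-dimensional subspace of $\mathscr N_1$. For $G_+$, choose such a subspace orthogonal to the range of $\Delta$, which is possible because $n-k-1\ge n-r$. For $G_-$, choose one that contains the range of $P_1\Delta$. Then
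\[
\tau_+^2\le(n-r)\theta^2(10M+\beta),\qquad
\tau_-^2\le(n-r)\theta^2(10M+\beta)-\kappa\theta^2/2.
\]
The two excesses $\tr(G_\pm(I-\widehat P_r))-\tau_\pm^2$ sum to at least $\theta^2(\kappa/2-4n\beta)=\kappa\theta^2/4$. One of them is therefore at least $\kappa\theta^2/8$. Since $\tau_\pm^2\le15Mn\theta^2$ and $\norm{G_\pm}_2\le15M$, the corresponding input has
\begin{equation}\label{eq:fail}
\norm{H-H\widehat P_r}_F-\tau_{r+1}(H)\ge c_2\theta\norm H_2.
\end{equation}

Thus two translates of the set where~\eqref{eq:fail} holds in $\mathscr K_y$ cover the section of $\mathscr E$ at $y$. Integrating over $y$ shows that~\eqref{eq:fail} has probability at least $\Pr(\mathscr E)/2$ under the uniform law. In the ideal run, its probability is at least some $2c_3$ that does not depend on $\omega_0$. By Lemma~\ref{lem:gauss}(i), we can now choose $\omega_0$ with $\Pr(\omega(Z)<\omega_0)\le c_3$. The actual run then satisfies~\eqref{eq:fail} with probability at least $c_3$, and $\theta$ is a fixed multiple of $\sqrt u$.
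\end{proof}

\section{Conclusions}\label{sec:concl}

For long-vector algorithms on one sufficiently tall unfolding, the optimal backward error as $u\to0$ passes through the orders $u^{1/2},u^{3/4},u^{7/8},\ldots$ at costs given by the Tur\'an numbers. It reaches order $u$ at $2n^2$ flops per row. For a prescribed rank, one split of the spectrum suffices, and its scalings and additions are all necessary.

We have not shown that the $n(n+1)/2$ inner products are necessary for a prescribed rank. The lower bounds treat one unfolding under worst-case rounding, so they do not cover methods that share work between modes or exploit a particular floating-point format. The constants in the upper bounds are pessimistic, and we report no experiments. Whether the smaller flop counts improve on the running times in~\cite{CY} remains to be tested.

\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

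(i) The bound on $Z\T Z$ fails with probability at most $2e^{-cM}$ for an absolute $c>0$~\cite[Chapter~4]{Vershynin}. The quantity $\omega$ is familiar from phase retrieval~\cite{EM}, and we bound it directly. For a fixed unit vector $x_0$, we have $\Pr(|z_i\T x_0|\le0.1)<0.1$. By Hoeffding's inequality, at most $M/8$ rows satisfy this inequality, except with probability $e^{-M/800}$. Apply this to all points of a $0.01$-net of the unit sphere of size at most $201^n$.

If $\norm{x-x_0}_2\le0.01$ and $\norm Z_2^2\le2M$, at most $0.08M$ rows have $|z_i\T(x-x_0)|>0.05$. For large $C$, with probability at least $0.99$, every unit $x$ therefore has $|z_i\T x|\ge0.05$ on at least $3M/4$ rows. This gives $\omega(Z)\ge M/800\ge1$. Finally, almost surely any $n$ rows are linearly independent. As $M\ge2n-1$, the sum defining $\omega$ is then positive for all unit $x,x'$, and compactness gives $\omega(Z)>0$.

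(ii) By rotation invariance, $V=Z\T Z-(S'Z)\T S'Z$ is a Wishart matrix with $n+3$ degrees of freedom, independent of $S'Z$. Its density on the positive definite cone is proportional to $\det(V)e^{-\tr V/2}$, and $\mathbb EV^{-1}=I/2$~\cite[Chapter~3]{Muirhead}. Extended by zero, $\varphi$ is continuous and piecewise smooth on every line. Its derivative in the direction $W$ is $\varphi(V)\tr((V^{-1}-I/2)W)$. The $L^1$ norm of this derivative is at most
\[
\norm W_2\bigl(\mathbb E\tr V^{-1}+n/2\bigr)=n\norm W_2.
\]
Integrating along the translation and dividing by two gives the bound on total variation.\qed

\end{document}
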